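# The Price of Free Route Choice in Line Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Line-planning* models usually send passengers along the paths that suit the planner. Real passengers take a fastest path, and they avoid a fast but full connection only if they would have to queue for it. We determine the cost of this behavior in the model of Borndörfer, Grötschel, and Pfetsch, which has continuous frequencies. Without frequency bounds, every instance has a line plan all of whose passenger equilibria cost at most $\mathrm e/(\mathrm e-1)+\varepsilon$ times the system optimum, queueing delays included. If there are frequency bounds and they may be exceeded by a fixed factor $\rho>1$, the constant is $\max\{\mathrm e/(\mathrm e-1),\rho/(\rho-1)\}$. When fixed costs are zero, $O(1/\varepsilon)$ solutions of the usual linear program yield such a plan. Both constants are tight. If traveling times may depend on the direction, it is also $\mathcal{NP}$-hard to approximate the best plan within a smaller factor.

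The method also determines the approximation threshold of the *continuous network design problem* on directed graphs with polynomial latencies that have nonnegative coefficients. The threshold is about $1.126$ for affine latencies, about $1.280$ for degree four, and $\mathrm e/(\mathrm e-1)$ for unbounded degree.

## 1 Introduction

Two parties decide how a public transport system is used. The company chooses *lines* and *frequencies*, and the passengers then choose their *routes*. The *line-planning problem* (LPP) asks for a line plan with small operating costs and short traveling times, so it has to anticipate the second decision.

Borndörfer, Grötschel, and Pfetsch [6] gave a model that generates lines and passenger paths together. It computes a *system optimum*, in which the planner picks the routes. They observe that this routing is also an equilibrium in the sense of Beckmann, but leave open why passengers should settle on it. They also remark that routes ought to be compared with the shortest ones in the network that the lines cover.

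The difficulty is that such an equilibrium is held in place by *delays* on full arcs, and these delays are missing from the objective. Once they are counted, line planning becomes a bilevel problem. Without frequency bounds, the system-optimal plan can then cost almost twice its nominal value.

This article determines the worst-case loss of the best plan, and how well that plan can be approximated. Without frequency bounds the answer to both questions is $\mathrm e/(\mathrm e-1)\approx1.582$, where the hardness result uses direction-dependent traveling times. The algorithm is simple: it gives the operating costs a reduced weight and tries a few weights. One of the resulting plans, slightly enlarged, is good in *every* equilibrium. The argument extends to frequency bounds that may be exceeded by a given factor. It also extends to traveling times that grow with the load, which include the classical continuous network design problem.

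Section 2 reviews earlier work, and Section 3 defines equilibria and their cost. Section 4 proves the upper bounds and states the algorithm. Section 5 gives matching lower bounds and shows that no constant is possible if delays are forbidden. Section 6 names the questions that remain.

## 2 Related Work

Free passenger routing entered line planning through [6] and through Schöbel and Scholl [20]. Recent computational work includes van Lieshout and van Rossum [16] and Duan, Günlük, and Samaranayake [9]. Goerigk and Schmidt [13] require passengers to travel on shortest routes and treat the resulting problem by integer programming. We know of no constant-factor guarantee for line planning with route choice.

Our equilibrium concept is standard. It combines the potential of Beckmann, McGuire, and Winsten [4] with capacities whose multipliers are read as queueing delays; see Nesterov and de Palma [18] and, for transit, Lam et al. [15]. Correa, Schulz, and Stier-Moses [8] study a wider class of capacitated equilibria, which we do not treat. Cole, Dodis, and Roughgarden [7] study tolls that count as a loss, as our delays do.

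The *continuous network design problem* (CNDP) goes back at least to Abdulaal and LeBlanc [1]. Marcotte [17] gave the first worst-case guarantees, including $5/4$ for affine latencies. The idea of minimizing the Beckmann potential plus a weighted investment cost is also his. Gairing, Harks, and Klimm [11] proved APX-hardness and obtained the best guarantees that we are aware of; Table 1 compares them with ours. Bhaskar, Ligett, and Schulman [5] treat a different version with an investment budget.

Table 1: Approximation factors for CNDP, rounded. The last row is attained up to $\varepsilon$ and is optimal on directed graphs unless $\mathcal P=\mathcal{NP}$.

| degree of the latencies | 1 | 2 | 4 | unbounded |
|---|---|---|---|---|
| Gairing et al. [11] | 1.195 | 1.300 | 1.418 | 1.800 |
| this article | 1.126 | 1.197 | 1.280 | 1.582 |

Two further ideas are borrowed. The exponential weights in our proofs are those of the randomized rent-or-buy algorithm of Karlin et al. [14]. Reductions in which a designer must decide which arcs to close appear in Roughgarden [19] and in [11].

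## 3 Line-Planning Model

Our notation follows [6]. In particular, vectors are bold and $\boldsymbol v(I):=\sum_{i\in I}v_i$.

The network is an undirected multigraph $G=(V,E)$. The set $A$ contains two opposite arcs for each edge, with *traveling times* $\tau_a\ge0$, and $e(a)$ is the edge of arc $a$. Each line $\ell$ in a finite set $\mathcal L$ is a simple path with *operating cost* $c_\ell\ge0$, *fixed cost* $C_\ell\ge0$, and *vehicle capacity* $\kappa_\ell$. In [6], $\mathcal L$ consists of all paths of a mode that join two of its terminals, and $c_\ell$ is a sum of edge costs. The lines using edge $e$ form the set $\mathcal L_e$, and $\Lambda_e\in\mathbb Q_+\cup\{\infty\}$ is its *frequency bound*. Each OD-pair $(s,t)\in D$ has a demand $d_{st}>0$ and a set $\mathcal P_{st}$ of directed paths.

A *line plan* is a vector $\boldsymbol f\in\mathbb R_+^{\mathcal L}$ of frequencies. It gives arc $a$ the capacity $u_a(\boldsymbol f):=\sum_{\ell\in\mathcal L_{e(a)}}\kappa_\ell f_\ell$. For a path flow $\boldsymbol y$, let $y_a$ be the load of arc $a$. The model of [6] reads

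$$
\begin{aligned}
\text{(LPP)}\quad\min\ &\boldsymbol\tau^{\mathrm T}\boldsymbol y+\boldsymbol c^{\mathrm T}\boldsymbol f+\textstyle\sum_{\ell:f_\ell>0}C_\ell\\
&\boldsymbol y(\mathcal P_{st})=d_{st}&&\forall\,(s,t)\in D&&\text{(i)}\\
&y_a\le u_a(\boldsymbol f)&&\forall\,a\in A&&\text{(ii)}\\
&\boldsymbol f(\mathcal L_e)\le\Lambda_e&&\forall\,e\in E&&\text{(iii)}\\
&\boldsymbol y,\boldsymbol f\ge0.
\end{aligned}
$$

We assume that (LPP) is feasible and that its value OPT is positive. A plan is *$\rho$-admissible* if $\boldsymbol f(\mathcal L_e)\le\rho\Lambda_e$ for all $e$.

An *equilibrium* of $\boldsymbol f$ consists of a flow $\boldsymbol y\ge0$ satisfying (i) and (ii) and of *delays* $\boldsymbol\mu\in\mathbb R_+^A$ such that, with $\boldsymbol w:=\boldsymbol\tau+\boldsymbol\mu$,

- (E1) every path that carries flow is a shortest path with respect to $\boldsymbol w$;
- (E2) $\mu_a=0$ whenever $y_a<u_a(\boldsymbol f)$.

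Its *total time* is $\Theta:=\sum_a w_ay_a=\sum_D d_{st}\operatorname{dist}_{\boldsymbol w}(s,t)$. Its *cost* is $\Theta$ plus the operating and fixed costs of $\boldsymbol f$. We comment on these definitions before turning to the results.

**Delays:** Conditions (E1) and (E2) express complementary slackness for the problem of minimizing $\boldsymbol\tau^{\mathrm T}\boldsymbol y$ at fixed $\boldsymbol f$. Hence, every plan that can carry the demand has an equilibrium. An arc without service may have any delay, so it attracts nobody.

Suppose that many passengers depend on a link of time 0 and cost 1 per passenger, and that a few others can use either this link or a private one of time just below 1. The system optimum provides no room for the few. They stay away only if the delay is close to 1, and everybody on the link suffers this delay.

**Choice of equilibrium:** The *price of route choice* of an instance is the infimum, over all $\rho$-admissible plans that can carry the demand, of the cost of the worst equilibrium, divided by OPT. Our lower bounds hold even for the best equilibrium, and even without (E2), i.e., if the company may slow down any arc at will.

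**Transfers:** The upper bounds use only that capacities and frequency bounds are linear in $\boldsymbol f$. They therefore also hold in the expanded network of a given line pool [20], in which transfers are arcs with a time penalty and unlimited capacity.

**Crowding:** A second model replaces hard capacities by latencies. Here $(V,A)$ is any digraph, each line supplies capacity to some set of arcs, and there are no fixed costs or frequency bounds. Arcs with $u_a=0$ are closed. An open arc has time $w_a=S_a(y_a/u_a)$, where $S_a:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing. An equilibrium is a flow on the open arcs that satisfies (i) and (E1). OPT is the infimum of $\sum_aw_ay_a+\boldsymbol c^{\mathrm T}\boldsymbol f$ over all plans and flows, and is again assumed positive. CNDP is the case in which every arc is a line of its own with $\kappa_\ell=1$.

The instance has *degree* $r\in\mathbb N$, $r\ge1$, if all $S_a$ are polynomials of degree at most $r$ with nonnegative coefficients. Every instance has degree $r=\infty$.

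## 4 Upper Bounds

### 4.1 Equilibria from Dual Prices

Fix a set $\mathcal L'\subseteq\mathcal L$ of lines with which (LPP) is feasible, and set all other frequencies to zero. For a *weight* $\lambda\ge0$ and a *scale* $b\ge1$, let $g(\lambda,b)$ be the value of

$$
(\mathrm{LP}_{\lambda,b})\qquad\min\{\boldsymbol\tau^{\mathrm T}\boldsymbol y+\lambda\,\boldsymbol c^{\mathrm T}\boldsymbol f:\ \text{(i), (ii)},\ \boldsymbol f(\mathcal L_e)\le b\Lambda_e\ \forall\,e,\ \boldsymbol y,\boldsymbol f\ge0\}.
$$

Its dual is

$$
\begin{aligned}
\max\ &\boldsymbol d^{\mathrm T}\boldsymbol\pi-b\,\boldsymbol\Lambda^{\mathrm T}\boldsymbol\eta\\
&\pi_{st}-\boldsymbol\mu(p)\le\boldsymbol\tau(p)&&\forall\,p\in\mathcal P_{st},\ (s,t)\in D\\
&\kappa_\ell\,\boldsymbol\mu(\ell)-\boldsymbol\eta(\ell)\le\lambda c_\ell&&\forall\,\ell\in\mathcal L'\\
&\boldsymbol\mu,\boldsymbol\eta\ge0.
\end{aligned}
$$

Here $\boldsymbol\mu(\ell)$ sums over both directions of $\ell$, and edges with $\Lambda_e=\infty$ are omitted from $\boldsymbol\eta$.

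**Proposition 4.1.** *Let $(\boldsymbol y,\boldsymbol f)$ and $(\boldsymbol\pi,\boldsymbol\mu,\boldsymbol\eta)$ be optimal. Then $(\boldsymbol y,\boldsymbol\mu)$ is an equilibrium of $\boldsymbol f$ with total time $g(\lambda,b)+b\,\boldsymbol\Lambda^{\mathrm T}\boldsymbol\eta$. For $0\le\lambda'\le\lambda$ and $1\le b'\le b$,*

$$
(\lambda-\lambda')\,\boldsymbol c^{\mathrm T}\boldsymbol f\le g(\lambda,b)-g(\lambda',b),\qquad(b-b')\,\boldsymbol\Lambda^{\mathrm T}\boldsymbol\eta\le g(\lambda,b')-g(\lambda,b).
$$

*Proof.* Every $(s,t)$-path has $(\boldsymbol\tau+\boldsymbol\mu)$-length at least $\pi_{st}$. Complementary slackness gives equality for paths with flow, and it gives (E2). The total time is thus $\boldsymbol d^{\mathrm T}\boldsymbol\pi$, and strong duality yields the formula. The two inequalities hold because the primal solution stays feasible when $\lambda$ changes and the dual solution stays feasible when $b$ changes. □

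This produces one equilibrium. A little spare capacity controls all of them.

**Proposition 4.2.** *If $\boldsymbol f$ has an equilibrium of total time $\Theta$ and $\sigma>1$, then every equilibrium of $\sigma\boldsymbol f$ has total time at most $\Theta$.*

*Proof.* Let $\boldsymbol y,\boldsymbol w$ belong to the given equilibrium, and let $\boldsymbol y',\boldsymbol w',\Theta'$ belong to one of $\sigma\boldsymbol f$. If $w_a>w'_a$, then $y_a=u_a(\boldsymbol f)\ge y'_a/\sigma$ by (E2). If $w_a<w'_a$, then $y'_a/\sigma=u_a(\boldsymbol f)\ge y_a$. Both flows meet the demand, so $\sum_aw_ay'_a\ge\Theta$ and $\sum_aw'_ay_a\ge\Theta'$. Hence,

$$
0\le\sum_a(w_a-w'_a)(y_a-y'_a/\sigma)\le(1-1/\sigma)(\Theta-\Theta').\qquad\square
$$

### 4.2 Choosing the Weight

Without frequency bounds, Proposition 4.1 says that the plan for weight $\lambda$ costs $g(\lambda)+g'(\lambda)$ wherever $g$ is differentiable. This is $\mathrm e^{-\lambda}$ times the derivative of $\mathrm e^\lambda g(\lambda)$, so it cannot be large on all of $[0,1]$. The following proof is a discrete version of this observation, in which the scale falls while the weight rises. Let

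$$
\beta(\rho):=\max\Big\{\frac{\mathrm e}{\mathrm e-1},\ \frac{\rho}{\rho-1}\Big\}.
$$

**Theorem 4.1.** *Let $\rho>1$ and $\varepsilon>0$. There is a $\rho$-admissible plan on $\mathcal L'$ that carries the demand and satisfies*

$$
\Theta+\boldsymbol c^{\mathrm T}\boldsymbol f\le(\beta(\rho)+\varepsilon)\,g(1,1)
$$

*in every equilibrium.*

*Proof.* Let $N$ be a large integer, $\delta:=1/N$, and $\sigma:=1+\delta$. Let $J\le N$ be the largest integer with $(1-\delta)^{-(J+1)}\le\rho$. Define

$$
\lambda_j:=1-(J-j)\delta,\qquad b_j:=(1-\delta)^{-(J+1-j)},\qquad G_j:=g(\lambda_j,b_{j+1}).
$$

Then $G_0\ge0$ and $G_J=g(1,1)$. For $j=1,\dots,J$, let $\boldsymbol f^j$ and $\boldsymbol\eta^j$ be optimal for $(\lambda_j,b_j)$, and write $g_j:=g(\lambda_j,b_j)$. Since $b_j-b_{j+1}=\delta b_j$, Proposition 4.1 gives

$$
\delta\,\boldsymbol c^{\mathrm T}\boldsymbol f^j\le g_j-G_{j-1},\qquad\delta\,b_j\boldsymbol\Lambda^{\mathrm T}\boldsymbol\eta^j\le G_j-g_j.
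$$

In particular, $g_j\le G_j$. Thus $\boldsymbol f^j$ has an equilibrium in which total time plus operating cost equals

$$
g_j+b_j\boldsymbol\Lambda^{\mathrm T}\boldsymbol\eta^j+\boldsymbol c^{\mathrm T}\boldsymbol f^j\ \le\ B_j:=G_j+\frac{G_j-G_{j-1}}{\delta}.\tag{1}
$$

We multiply $\delta B_j=\sigma G_j-G_{j-1}$ by $\sigma^{j-1}$ and sum over $j$. With $B:=\min_jB_j$, this yields

$$
(\sigma^J-1)\,B\le\sigma^JG_J-G_0\le\sigma^Jg(1,1).
$$

Choose $j$ with $B_j=B$. The plan $\sigma\boldsymbol f^j$ is $\rho$-admissible, because $\sigma b_j\le(1-\delta)^{-(J+1)}$. By Proposition 4.2, all its equilibria satisfy

$$
\Theta+\sigma\,\boldsymbol c^{\mathrm T}\boldsymbol f^j\le\sigma B\le\frac{\sigma}{1-\sigma^{-J}}\,g(1,1).
$$

Finally, $J\delta=\min\{1,\ln\rho\}+O(\delta)$. The last factor is therefore $\beta(\rho)+O(\delta)$ for fixed $\rho$. □

Now take for $\mathcal L'$ the lines of an optimal solution of (LPP). The new plan has no larger fixed costs, which proves the following.

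**Corollary 4.1.** *The price of route choice is at most $\beta(\rho)$. Without frequency bounds it is at most $\mathrm e/(\mathrm e-1)$.*

### 4.3 Crowding

For finite $r$, put $\alpha:=r/(r+1)$ and $\lambda^*:=(r+1)^{1/r}$. For $r=\infty$, put $\alpha:=\lambda^*:=1$. Define

$$
\beta_r:=\frac{1}{1-\alpha\,\mathrm e^{\,1-\alpha-\lambda^*}}.
$$

Note that $\beta_r\to\beta_\infty=\mathrm e/(\mathrm e-1)$. The role of the nominal traveling time is now played by the potential

$$
\Phi(\boldsymbol y,\boldsymbol f):=\sum_{a\text{ open}}\int_0^{y_a}S_a\big(v/u_a(\boldsymbol f)\big)\,dv.
$$

Let $\Psi(\boldsymbol f)$ be its minimum over all flows on open arcs that satisfy (i), with $\Psi(\boldsymbol f)=\infty$ if there is none. A minimizer is an equilibrium [4]. Put $g(\lambda):=\inf_{\boldsymbol f}\big(\Psi(\boldsymbol f)+\lambda\boldsymbol c^{\mathrm T}\boldsymbol f\big)$.

**Proposition 4.3.** *In a crowding instance of degree $r$, the following hold.*

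*(a) If $\Psi(\boldsymbol f)<\infty$ and $\sigma>1$, every equilibrium of $\sigma\boldsymbol f$ satisfies $(\sigma-1)\Theta\le\sigma\Psi(\boldsymbol f)-\Psi(\sigma\boldsymbol f)$.*

*(b) $g(\lambda^*)\le\mathrm{OPT}$.*

*(c) If $r<\infty$, then $g(\gamma\lambda)\le\gamma^\alpha g(\lambda)$ for all $\gamma\ge1$.*

*Proof.* (a) Let $\boldsymbol y$ attain $\Psi(\boldsymbol f)$, and let $\boldsymbol y'$ be the equilibrium, with times $\boldsymbol w$. The potential is homogeneous of degree one, convex in the arc loads, and has gradient $\boldsymbol w$ at $(\boldsymbol y',\sigma\boldsymbol f)$. Hence,

$$
\sigma\Psi(\boldsymbol f)=\Phi(\sigma\boldsymbol y,\sigma\boldsymbol f)\ge\Phi(\boldsymbol y',\sigma\boldsymbol f)+\sum_aw_a(\sigma y_a-y'_a)\ge\Psi(\sigma\boldsymbol f)+(\sigma-1)\Theta.
$$

(b) It suffices to show that $\Phi(\boldsymbol y,\boldsymbol f/\lambda^*)\le\sum_ay_aS_a(y_a/u_a(\boldsymbol f))$. For $r=\infty$ this follows from monotonicity. For finite $r$, a monomial of degree $i$ contributes to the left side $(\lambda^*)^i/(i+1)$ times what it contributes to the right side. We have $(\lambda^*)^i\le i+1$ for $0\le i\le r$, by convexity and equality at both ends.

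(c) Dividing $\boldsymbol f$ by $\gamma^{1/(r+1)}$ multiplies $\Phi$ by at most $\gamma^\alpha$. It turns $\gamma\lambda\boldsymbol c^{\mathrm T}\boldsymbol f$ into $\gamma^\alpha\lambda\boldsymbol c^{\mathrm T}\boldsymbol f$. □

**Theorem 4.2.** *For every $\varepsilon>0$, a crowding instance of degree $r$ has a plan that carries the demand and whose equilibria all cost at most $(\beta_r+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Let $J$ be large, $\delta:=(\lambda^*-1+\alpha)/J$, and $\sigma:=1+\delta$. Put $\lambda_j:=1-\alpha+j\delta$ and $G_j:=g(\lambda_j)$. Define $B_j$ as in (1), and let $B:=\min_{1\le j\le J}B_j$. Let $\boldsymbol f$ attain $g(\lambda_j)$ up to an error $\zeta:=\delta^2\,\mathrm{OPT}$. Then

$$
\sigma\Psi(\boldsymbol f)-\Psi(\sigma\boldsymbol f)=\sigma\big(\Psi(\boldsymbol f)+\lambda_j\boldsymbol c^{\mathrm T}\boldsymbol f\big)-\big(\Psi(\sigma\boldsymbol f)+\lambda_j\boldsymbol c^{\mathrm T}\sigma\boldsymbol f\big)\le\delta G_j+\sigma\zeta.
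$$

Comparing with weight $\lambda_{j-1}$ gives $\delta\,\boldsymbol c^{\mathrm T}\boldsymbol f\le G_j-G_{j-1}+\zeta$. By Proposition 4.3(a), every equilibrium of $\sigma\boldsymbol f$ therefore costs at most $\sigma B_j+2\sigma\delta\,\mathrm{OPT}$. It remains to bound $B$.

We claim that $G_1\ge(1-\alpha)B$. This is trivial for $r=\infty$. For finite $r$, Proposition 4.3(c) gives $G_1\le(1+\alpha\delta/\lambda_0)G_0$. Hence, $B_1\le G_1+\alpha G_0/\lambda_0\le G_1/(1-\alpha)$, which proves the claim.

Summing $\sigma^{j-2}\delta B_j$ over $j=2,\dots,J$ now yields

$$
(\sigma^{J-1}-1)B\le\sigma^{J-1}G_J-G_1\le\sigma^{J-1}\,\mathrm{OPT}-(1-\alpha)B,
$$

where we used Proposition 4.3(b). Thus $B\le\mathrm{OPT}/(1-\alpha\sigma^{1-J})=(\beta_r+O(\delta))\,\mathrm{OPT}$. □

### 4.4 Algorithm

Both proofs describe the same procedure. We compute $G_0,\dots,G_J$, select the index with the smallest $B_j$, solve the problem for that index, and multiply the frequencies by $\sigma$. For fixed $\rho$ or $r$, it suffices to take $J=O(1/\varepsilon)$.

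The program $(\mathrm{LP}_{\lambda,b})$ is the linear program of [6] with rescaled data, so their column generation applies unchanged. It is solvable in polynomial time if the lines have $O(\log|V|)$ edges [6, Corollary 4.1], and also if $\mathcal L'$ is listed explicitly.

For CNDP, substituting $x=y_a/u_a$ shows that $g(\lambda)=\sum_Dd_{st}\operatorname{dist}_{\boldsymbol h}(s,t)$, where

$$
h_a:=\inf_{x>0}\frac1x\Big(\int_0^xS_a(v)\,dv+\lambda c_a\Big).
$$

For a polynomial $S_a$ this is a convex problem in one variable, which bisection solves to any accuracy. A positive OPT is at most exponentially small in the input size, so accuracy $\zeta$ is reached in polynomial time.

**Corollary 4.2.** *Fix $\rho>1$ and $\varepsilon>0$. The following can be computed in polynomial time.*

*(a) From any solution of (LPP) of value $K$: a $\rho$-admissible plan whose equilibria all cost at most $(\beta(\rho)+\varepsilon)K$.*

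*(b) In the model of [6] with zero fixed costs and lines of $O(\log|V|)$ edges: such a plan with $K=\mathrm{OPT}$.*

*(c) For CNDP of fixed degree $r$: a $(\beta_r+\varepsilon)$-approximation. If the degree is part of the input and all coefficients are listed, the factor is $\beta_\infty+\varepsilon$.*

## 5 Lower Bounds

### 5.1 A Single Fast Link

The main examples rest on one situation. Passengers share a fast link, and each has a private alternative of time $\theta$. If the link takes time $z$, its capacity costs $\omega(z)$ per passenger. With $z_0:=1-\alpha$, we set

$$
\omega(z):=\alpha\,(z_0/z)^{1/r}\quad(r<\infty),\qquad\omega(z):=1\quad(r=\infty).
$$

The first case arises from the latency $x^r/(r+1)$ and capacity cost $\alpha$. The second arises from a hard capacity of cost 1. In both, $z+\omega(z)$ is convex and has its minimum 1 at $z_0$.

**Proposition 5.1.** *For every $r$ and $\varepsilon>0$, there are a number $\xi>0$ with $1/\xi\in\mathbb N$ and finitely many classes $j$ with the following property. Class $j$ has a rational demand $d_j>0$ and a time $\theta_j\in(\mathbb Q\cap(0,1])\cup\{\infty\}$, exactly one class has $\theta_j=\infty$, and for all $z$ in the domain of $\omega$,*

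$$
\sum_jd_jk_j(z)\ge(\beta_r-\varepsilon)\sum_jd_j\min\{\theta_j,1\},\quad\text{where}\quad k_j(z):=\begin{cases}\theta_j&\text{if }\theta_j\le z+\xi,\\ z+\omega(z)&\text{otherwise.}\end{cases}
$$

*Proof.* We begin with a continuum of passengers. For $z\in[z_0,1]$, let

$$
\lambda(z):=z_0+\int_{z_0}^z\frac{d\theta}{\omega(\theta)},\qquad M(z):=\frac{\mathrm e^{-\lambda(z)}}{\omega(z)}.
$$

Integration gives $\lambda(1)=\lambda^*$. Moreover, $(\omega M)'=-M$, that is, $\omega M'=-(1+\omega')M\le0$. We can thus take a population of mass $M(z_0)$ in which mass $M(z)$ has $\theta>z$ for $z\in[z_0,1]$, and mass $M(1)$ has $\theta=\infty$.

Charge a passenger $\theta$ if $\theta\le z$, and $z+\omega(z)$ otherwise. For $z\in[z_0,1]$, the total charge is

$$
Q(z)=(z+\omega(z))M(z)-\int_{z_0}^z\theta M'(\theta)\,d\theta.
$$

Its derivative is $(1+\omega')M+\omega M'=0$, so $Q(z)=M(z_0)=\mathrm e^{\alpha-1}/\alpha$. Outside $[z_0,1]$, the total charge is at least this large, because $z+\omega(z)$ grows with the distance from $z_0$. On the other hand, the integral of $\min\{\theta,1\}$ over the population is

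$$
Q(1)-\omega(1)M(1)=M(z_0)-\mathrm e^{-\lambda^*}=M(z_0)/\beta_r.
$$

Now replace each finite $\theta$ by $\xi(\lceil\theta/\xi\rceil+1)$ if this is at most 1, and by $\infty$ otherwise. The charge $k_j(z)$ of a passenger is at least the previous charge, while $\min\{\theta,1\}$ grows by at most $2\xi$. It remains to choose $\xi$ small and to approximate the masses by rationals. □

### 5.2 Hardness

We next let a Boolean formula decide whether passengers can be kept away from the fast link without delays.

**Theorem 5.1.** *Fix $\varepsilon>0$ and one of the following settings:*

*(a) LPP without frequency bounds, and $\beta=\mathrm e/(\mathrm e-1)$;*

*(b) LPP with frequency bounds, a fixed $\rho>1$, and $\beta=\rho/(\rho-1)$;*

*(c) CNDP on directed graphs of fixed finite degree $r$, and $\beta=\beta_r$.*

*Given an instance and a number $K\ge\mathrm{OPT}$, it is $\mathcal{NP}$-hard to distinguish between these cases:*

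*(Y) some 1-admissible plan has an equilibrium of cost at most $K$;*

*(N) every equilibrium of every $\rho$-admissible plan costs at least $(\beta-\varepsilon)K$.*

*In (a) and (c) all plans are admissible. The instances in (a) and (b) have direction-dependent times, one mode, all nodes as terminals, and no fixed costs, and (N) holds even without (E2).*

*Proof.* We reduce from satisfiability for formulas in which each clause has only positive or only negative literals, which is $\mathcal{NP}$-complete [12].

In (a) and (c), take $\xi$ and the classes of Proposition 5.1, with $r=\infty$ in (a). Put $K:=\sum_jd_j\min\{\theta_j,1\}$. In (b), let $\xi$ be small and take two classes. One has $\theta_j=\infty$ and demand 1. The other has $\theta_j=1$ and a rational demand $K\in(\rho-1,\rho-1+\xi)$. Let $\Omega:=\lceil7\beta K/\xi\rceil$. The digraph has the following parts.

- There are nodes $v_0,v_1,v_2$ and a *fast link* $(v_1,v_2)$. The class with $\theta_j=\infty$ travels from $v_1$ to $v_2$.
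- Every other class $j$ travels from a node $s_j$ to a node $t_j$ and has a *slow link* $(s_j,t_j)$ of time $\theta_j$.
- Every clause $Z$ has a demand $\Omega$ from a node $s_Z$ to a node $t_Z$. For each occurrence $o$ of a literal in $Z$, there is a path $s_Z,o^-,o^+,t_Z$. Its middle arc is the *gate* of $o$.
- The *connectors* are $(s_j,v_0)$ and $(v_2,t_j)$ for finite $\theta_j$, $(v_0,o^-)$ for positive $o$, $(o^+,v_1)$ for negative $o$, and $(o^+,\bar o^-)$ whenever $o$ is positive and $\bar o$ is a negative occurrence of the same variable. Each connector has a demand $\Omega$ from its tail to its head.

In (a), the fast link has time 0 and cost 1. In (b), it has time 0, cost 0, and frequency bound 1. In (c), it has latency $x^r/(r+1)$ and cost $\alpha$. All other costs and unspecified times are 0, and there are no other frequency bounds. In (a) and (b), we set $\kappa_\ell=1$ and regard each arc as an edge whose reverse arc has time 2.

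Without reverse arcs, a connector is the only path between its ends, and every $(s_Z,t_Z)$-path uses a gate of $Z$. A path from $v_0$ to $v_1$ uses the gates of two contradictory occurrences.

Choose one gate per clause. Route the demands $\Omega$ over these gates and the connectors, the class with $\theta_j=\infty$ over the fast link, and all other classes over their slow links. Give each link a capacity equal to its load, using lines of a single link. This costs $K$, so $\mathrm{OPT}\le K$. If the formula is satisfiable, choose the gates of true literals. Then no served path from $v_0$ to $v_1$ avoids the reverse arcs. The routing is an equilibrium without delays on served arcs, and (Y) holds.

Now let the formula be unsatisfiable, and consider an equilibrium with times $\boldsymbol w$ and cost at most $\beta K$. Each demand $\Omega$ travels in time at most $\xi/7$ and thus avoids reverse arcs. Hence, every connector, and at least one gate per clause, is served and has time at most $\xi/7$. Two of these gates are contradictory, for otherwise the formula would be satisfiable. Let $z$ be the time of the fast link. Every class then has a path of time at most $z+\xi$, which uses the fast link and at most five connectors and two gates.

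In (b), suppose that $z<1-\xi$. Then both classes use only the fast link, which gives it the load $1+K>\rho$. This is impossible, so $z\ge1-\xi$. All passengers of both classes therefore need time at least $1-\xi$, and the cost is at least $\rho(1-\xi)$. For small $\xi$, this proves (N).

In (a), replace $z$ by $\min\{z,1\}$. In (a) and (c), charge each passenger the time traveled, plus $\omega(z)$ for using the fast link. The charges sum to at most the cost. A passenger of class $j$ who uses the fast link or a reverse arc is charged at least $z+\omega(z)\ge k_j(z)$. Any other passenger of this class uses the slow link. By (E1), this requires $\theta_j\le z+\xi$, so the charge is at least $\theta_j=k_j(z)$. Proposition 5.1 now gives (N). □

The factors of Corollary 4.2 are therefore optimal unless $\mathcal P=\mathcal{NP}$. This holds even if an algorithm is compared only with the best plan under route choice. Line generation plays no part in this hardness, since single-link lines suffice.

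### 5.3 Symmetric Networks

The bound on the price does not depend on one-way links. It is already tight when fast radial links are combined with slow tangential ones.

**Theorem 5.2.** *For every $\rho>1$, the supremum of the price of route choice over all LPP instances is $\beta(\rho)$. Without frequency bounds it is $\mathrm e/(\mathrm e-1)$. Both statements remain true for instances with symmetric times and demands.*

*Proof.* Corollary 4.1 gives the upper bounds. All our examples have one mode, $\kappa_\ell=1$, all nodes as terminals, and no fixed costs.

For $\rho/(\rho-1)$, join two nodes by two routes of cost zero. One has time 0 and frequency bound 1; the other has time 1 and no bound. Let the demand be $\rho+\xi$ in each direction, so that $\mathrm{OPT}=2(\rho-1+\xi)$. In a $\rho$-admissible plan, some passengers take the slow route in each direction. By (E1), all passengers then need time at least 1. Let $\xi\to0$.

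For $\mathrm e/(\mathrm e-1)$, take the classes of Proposition 5.1 for $r=\infty$, scaled so that $\sum_jd_j=1$. Put $m:=\sum_jd_j\min\{\theta_j,1\}$, and let $\theta_{\min}$ be the smallest time. Take $n$ *outer nodes* and draw $Ln$ independent triples $(v,v',j)$. Here $v$ and $v'$ are uniform outer nodes, $j$ has distribution $\boldsymbol d$, and the three entries are independent.

For functions $z^+,z^-$ from the outer nodes to $\{0,\xi/2,\dots,1\}$, put $z(v,v'):=\min\{1,z^+(v)+z^-(v')\}$. The quantity $k_j(z(v,v'))+k_j(z(v',v))$ lies in $[0,4]$ and has expectation at least $2(\beta_\infty-\varepsilon)m$. There are only $(2/\xi+1)^{2n}$ pairs of functions. Let $L$ be a large constant. By Hoeffding's inequality and a union bound, with probability tending to 1 as $n\to\infty$,

$$
\sum_{\text{triples}}\big[k_j(z(v,v'))+k_j(z(v',v))\big]\ge2Ln(\beta_\infty-2\varepsilon)m\quad\text{for all }z^+,z^-,\tag{2}
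$$

and $\sum_{\text{triples}}\min\{\theta_j,1\}\le(1+\varepsilon)Lnm$.

The pairs $\{v,v'\}$ form a multigraph whose expected number of cycles of length at most $2/\theta_{\min}+1$, including loops and double edges, is bounded independently of $n$. We fix an outcome with $o(n)$ such cycles and delete their triples. This weakens (2) by $o(n)$.

Join a hub $h$ to every outer node by a *spoke* of time 0 and cost 1. For each triple with finite $\theta_j$, add an edge $\{v,v'\}$ of time $\theta_j$ and cost 0, with a unit demand in both directions. For each other triple, add unit demands in both directions between $h$ and each of $v,v'$. Direct routing shows that $\mathrm{OPT}\le2(1+\varepsilon)Lnm$.

Consider any equilibrium. Charge each passenger the time traveled plus $1/2$ for every spoke used. The capacity of a spoke is at least the mean of its two loads, so the charges sum to at most the cost. Let $z^+(v)$ and $z^-(v)$ be $\operatorname{dist}_{\boldsymbol w}(v,h)$ and $\operatorname{dist}_{\boldsymbol w}(h,v)$, capped at 1 and rounded down to multiples of $\xi/2$.

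If $\theta_j=\infty$, the passengers from $v$ to $h$ and from $h$ to $v'$ are together charged at least $1+z(v,v')=k_j(z(v,v'))$. If $\theta_j$ is finite, the passenger from $v$ to $v'$ has three kinds of paths.

- A path through the hub is charged at least $1+z(v,v')$.
- A path that avoids the hub and is not the edge $\{v,v'\}$ takes time at least 2, because no short cycles are left.
- The edge $\{v,v'\}$ takes time at least $\theta_j$. It is a shortest path only if $\theta_j\le z(v,v')+\xi$.

In each case, the charge is at least $k_j(z(v,v'))$, and the reverse direction is the same. By (2), the ratio to OPT is at least $(\beta_\infty-2\varepsilon)/(1+\varepsilon)-o(1)$. □

### 5.4 Plans without Delays

One may ask that passengers use shortest paths of the covered network with respect to $\boldsymbol\tau$ itself, in the spirit of the remark in [6]. Call an equilibrium *delay-free* if $\mu_a=0$ whenever $u_a(\boldsymbol f)>0$. Then no constant factor is possible.

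**Proposition 5.2.** *Consider connected instances with $n$ nodes, one mode, all nodes as terminals, symmetric times, and neither fixed costs nor frequency bounds. The worst-case ratio of the cheapest delay-free equilibrium to OPT is $\Omega(\log n)$ and $O(\log n\log\log n)$.*

*Proof.* Scale so that $\kappa_\ell=1$, and give edge $e$ the length $\tau_e+c_e$. Then OPT is at least half the demand-weighted sum of distances. By Abraham and Neiman [2], every connected weighted graph has a random spanning tree that stretches each distance by $O(\log n\log\log n)$ in expectation. Serve only the edges of a tree whose demand-weighted stretch is this small. Each passenger then has a single served path, and the upper bound follows.

For the lower bound, we adapt the girth argument for spanning trees from [3]. Take a connected 4-regular graph of girth $\Omega(\log n)$ [10]. Give its $i$-th edge cost 1, time $2^{-i}$, and a unit demand between its ends. Then $\mathrm{OPT}\le2n+1$. Each time exceeds the sum of all smaller ones, so the shortest paths of any subgraph lie in its minimum spanning forest. In a delay-free equilibrium, more than $n$ demands therefore avoid their own edge and use $\Omega(\log n)$ others. The operating cost is $\Omega(n\log n)$. □

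## 6 Conclusions

With continuous frequencies, no frequency bounds, and delays on full arcs, free route choice costs a factor of at most $\mathrm e/(\mathrm e-1)$, and this is tight. A planner needs no bilevel solver to come arbitrarily close to this guarantee, since reweighting the existing linear program is enough. The same idea gives optimal approximation factors for continuous network design on directed graphs with polynomial latencies.

Our hardness proof needs direction-dependent times. For symmetric networks we know the exact price, but the best plan might be approximable within a smaller factor. Integer frequencies, and queueing rules that give priority to passengers already on board, are not covered by our results.

## References

[1] M. Abdulaal and L. J. LeBlanc, *Continuous equilibrium network design models*, Transportation Res. **13B** (1979), pp. 19–32.

[2] I. Abraham and O. Neiman, *Using petal-decompositions to build a low stretch spanning tree*, SIAM J. Comput. **48** (2019), pp. 227–248.

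[3] N. Alon, R. M. Karp, D. Peleg, and D. West, *A graph-theoretic game and its application to the k-server problem*, SIAM J. Comput. **24** (1995), pp. 78–100.

[4] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[5] U. Bhaskar, K. Ligett, and L. J. Schulman, *Network improvement for equilibrium routing*, in Proc. IPCO, 2014.

[6] R. Borndörfer, M. Grötschel, and M. E. Pfetsch, *A column-generation approach to line planning in public transport*, Transportation Sci. **41** (2007), pp. 123–132. Numbering as in ZIB-Report 05-18.

[7] R. Cole, Y. Dodis, and T. Roughgarden, *How much can taxes help selfish routing?*, J. Comput. System Sci. **72** (2006), pp. 444–467.

[8] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, *Selfish routing in capacitated networks*, Math. Oper. Res. **29** (2004), pp. 961–976.

[9] N. Duan, O. Günlük, and S. Samaranayake, *Integrated multi-modal transit network design via dynamic line generation*, arXiv:2608.26444, 2026.

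[10] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Univ. Halle-Wittenberg, Math.-Natur. Reihe **12** (1963), pp. 251–257.

[11] M. Gairing, T. Harks, and M. Klimm, *Complexity and approximation of the continuous network design problem*, SIAM J. Optim. **27** (2017), pp. 1554–1582.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, 1979.

[13] M. Goerigk and M. Schmidt, *Line planning with user-optimal route choice*, Eur. J. Oper. Res. **259** (2017), pp. 424–436.

[14] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, *Competitive randomized algorithms for nonuniform problems*, Algorithmica **11** (1994), pp. 542–571.

[15] W. H. K. Lam, Z. Y. Gao, K. S. Chan, and H. Yang, *A stochastic user equilibrium assignment model for congested transit networks*, Transportation Res. **33B** (1999), pp. 351–368.

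[16] R. van Lieshout and B. van Rossum, *Line planning at scale: Models, methods, and insights*, arXiv:2606.24386, 2026.

[17] P. Marcotte, *Network design problem with congestion effects: A case of bilevel programming*, Math. Program. **34** (1986), pp. 142–162.

[18] Y. Nesterov and A. de Palma, *Stationary dynamic solutions in congested transportation networks: Summary and perspectives*, Netw. Spat. Econ. **3** (2003), pp. 371–395.

[19] T. Roughgarden, *On the severity of Braess's paradox: Designing networks for selfish users is hard*, J. Comput. System Sci. **72** (2006), pp. 922–953.

[20] A. Schöbel and S. Scholl, *Line planning with minimal traveling time*, in Proc. ATMOS, 2005.
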